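# The Approximation Threshold of Convex Recoloring at Bounded Treewidth Is 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex recoloring asks for the least weight of vertices whose colors must change so that every color class becomes connected. To our knowledge, the best approximation ratios have stood since 2005 at $2$ for paths and $2+\varepsilon$ for trees, and the latter was later extended to graphs of bounded treewidth. We give a deterministic polynomial-time $(5/4+\varepsilon)$-approximation for every fixed treewidth. We also prove that, for every $\varepsilon>0$, the ratio $5/4-\varepsilon$ is NP-hard at some fixed treewidth. The algorithm lets a color occupy several regions and then keeps the heaviest one. The weight lost in this step has the form of a multiclass Bayes error, and we control it with the nested binary decomposition behind the BOLT bound of Tavasoli Naeini et al.

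## I. Introduction

A natural requirement on a classifier is that each decision region be connected. On a line, it says that every class occupies one interval. On an evolutionary tree, it says that every character state arose only once. Moran and Snir [2] introduced convex recoloring to measure how far observed data are from meeting this requirement.

Consider a graph $G=(V,E)$, a set $[m]$ of colors, and nonnegative integer weights $w(v,c)$. A *convex coloring* is a tuple $S=(S_1,\ldots,S_m)$ of pairwise disjoint vertex sets, called regions, each of which is empty or induces a connected subgraph. Its cost is

$$
\operatorname{cost}(S)=\sum_{c=1}^m\ \sum_{v\notin S_c}w(v,c), \tag{1}
$$

and $\mathrm{OPT}$ denotes the minimum cost. If $G$ is connected, the regions can be extended to cover $V$ without increasing (1).

When $w$ is proportional to the joint law of a feature and its class, (1) is proportional to the probability of misclassification. *Convex recoloring* is the case in which each vertex has positive weight for at most one color. It is NP-hard even on paths [2]. The known algorithms [3]–[5] do not reach a ratio below $2$, even on paths. This work breaks that barrier and finds the optimal constant for bounded treewidth.

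### A. Contributions

The Bayes error is the integral of a sum minus a maximum. Tavasoli Naeini et al. [1] bound it by adding the classes one at a time and comparing each class with the sum of its predecessors instead of their maximum. We apply this idea to the competing regions of a single color and obtain four results.

1. We give conditions under which discarding all but one region of each color raises the expected cost by a factor of at most $5/4$ (Theorem 1).
2. For fixed $t$ and $\varepsilon>0$, we approximate (1) within $5/4+\varepsilon$ in deterministic polynomial time on graphs of treewidth at most $t$ (Theorem 3). The weights and the number of colors are unrestricted.
3. For trees, we also give a simple $3/2$-approximation from one linear program with $\mathcal O(m|V|)$ variables (Theorem 4).
4. We show that no constant below $5/4$ is achievable for all fixed treewidths unless $\mathrm P=\mathrm{NP}$, even for unweighted convex recoloring (Theorem 5).

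### B. Organization

Section II reviews earlier work. Section III bounds the loss from discarding regions, first for two competitors and then for any number. Section IV presents the algorithms, Section V the hardness result, and Section VI the remaining questions. Longer proofs appear in the appendices.

### C. Notation

We write $[m]=\{1,\ldots,m\}$ and $[x]_+=\max\{x,0\}$. An *item* is a pair $i=(v,c)$, and $w(X)$ is the total weight of a set $X$ of items. In a rooted tree, $b^\uparrow$ is the parent of $b$, and a node counts as its own ancestor. A quantity indexed by the parent of the root is zero, as is an empty maximum.

## II. Related Work

### A. Approximating Convex Recoloring

Moran and Snir [3] obtained the ratios $2$ for paths and $3$ for trees. Their lower bound compares each color with all the others and can charge a misplaced vertex twice. Bar-Yehuda, Feldman, and Rawitz [4] obtained $2+\varepsilon$ for trees by combining a local-ratio reduction with dynamic programming. Kammer and Tholey [5] extended this ratio to bounded treewidth.

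Smaller ratios were known when each color occurs at most twice. For such instances, Lima and Wakabayashi [6] obtained $3/2$ on paths, and Bar-Yehuda, Kutiel, and Rawitz [7] obtained $5/4$ on paths and $3/2$ on general graphs. Linear formulations for trees were studied by Chopra et al. [8]. On the negative side, general graphs admit no constant ratio unless $\mathrm P=\mathrm{NP}$ [9], and the complementary maximization problem is APX-hard on paths [10].

### B. Using Nested Comparisons for Rounding

The telescoping formula for the Bayes error is credited in [1] to Noshad, Xu, and Hero [11]. Our replacement of the running maximum by a sum follows [1]. Charging a candidate only for its predecessors also underlies the dependence-testing bound in channel coding [12].

Several other tools are borrowed. Conditioning a linear program along the paths of a shallow tree decomposition was used by Gupta, Talwar, and Witmer [13], and was combined with logical constraints by Koutecký et al. [14]. Turning a failed rounding into a separating inequality goes back to Carr et al. [15]. Our reduction combines partition systems, as in the hardness of covering and welfare maximization [16], [17], with the classical disjoint-paths gadget [18].

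## III. Bound on the Pruning Loss

Suppose that one color occupies several regions, which collect weights $K_1,\ldots,K_k$ of that color. Keeping only the heaviest region loses $\sum_jK_j-\max_jK_j$. We call this the *pruning loss*.

### A. Preliminaries

A tree decomposition assigns a bag $B_b\subseteq V$ to each node $b$ of a tree. Every edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. Consequently, the bags meeting a connected vertex set form a subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. For fixed treewidth, an optimal decomposition can be found in linear time [19].

The *elements* of a graph are its vertices and edges. We use monadic second-order (MSO) formulas that quantify over sets of elements and may refer to a fixed number of vertex labels.

**Lemma 1 (Balanced form of Courcelle's theorem [20]–[22]).** *Fix $k$ and an MSO formula $\varphi(Y)$. There is a finite set $Q\supseteq\{0,1\}$ such that, for a graph of treewidth at most $k$ with $N\ge2$ elements, one can compute in polynomial time:*

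- *a rooted tree of depth $\mathcal O(\log N)$ whose leaves are the elements and whose internal nodes have two children;*
- *a map $\tau_a:Q^2\to Q$ for each internal node $a$, and a set of accepting states.*

*These have the following property. Give a leaf state $1$ if it belongs to $Y$ and state $0$ otherwise. Give each internal node $a$ the state obtained by applying $\tau_a$ to the states of its children. Then $\varphi(Y)$ holds if and only if the state of the root is accepting.*

This is the tree automaton of [20], [21], run on a binary decomposition of width $3k+2$ and logarithmic depth [22]. The boundedly many elements read at a node are moved to new leaves. Subtrees without elements and nodes with one child are absorbed into the transition maps.

### B. Bounding a Binary Conflict

**Lemma 2 (Two competitors).** *Let $Z,Z'\in\{0,1\}$ be conditionally independent given a random variable $h$, with $\mathbb E[Z+Z'\mid h]\le1$. Then*

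$$
\mathbb E[ZZ']\le\tfrac14\big(\mathbb EZ+\mathbb EZ'\big).
$$

*Proof.* Let $p$ and $p'$ be the conditional means. Then $pp'\le(p+p')^2/4\le(p+p')/4$. Average over $h$. ∎

### C. Extension to Many Competitors

In the next theorem, $W_j$ is the weight available to competitor $j$, $Z_j$ indicates that it is active, and $K_j$ is the weight it collects.

**Theorem 1 (Pruning bound).** *Let $W_1\ge\cdots\ge W_k\ge0$ be constants. Let $Z_j\in\{0,1\}$ and $0\le K_j\le W_jZ_j$ be random variables, and put $z_j=\mathbb EZ_j$. Then, pointwise,*

$$
\sum_jW_j-\max_jK_j\ \le\ \Phi:=\sum_j(W_j-K_j)+\sum_{\lambda}W_\lambda Z_\lambda\sum_{j<\lambda}Z_j. \tag{2}
$$

*Suppose also that*

$$
\sum_jz_j\le1,\qquad \mathbb E[Z_jZ_\lambda]\le\tfrac14(z_j+z_\lambda)\quad\text{for } j\ne\lambda. \tag{3}
$$

*Then $\mathbb E\Phi\le\frac54\,\mathbb E\sum_j(W_j-K_j)$.*

*Proof.* Following [1], let $r_\lambda=\max_{j\le\lambda}K_j$. Its increments are $r_\lambda-r_{\lambda-1}=[K_\lambda-r_{\lambda-1}]_+$. Telescoping gives

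$$
\sum_jK_j-\max_jK_j=\sum_\lambda\min\{K_\lambda,r_{\lambda-1}\}.
$$

The term of index $\lambda$ is at most $W_\lambda Z_\lambda\max_{j<\lambda}Z_j$. Replacing this maximum by a sum proves (2).

For $j<\lambda$, the ordering of the weights and (3) give

$$
W_\lambda\,\mathbb E[Z_jZ_\lambda]\le\tfrac14\big(W_\lambda z_j+W_jz_\lambda\big).
$$

The last term of (2) therefore has expectation at most

$$
\frac14\sum_\lambda W_\lambda\sum_{j\ne\lambda}z_j
\ \le\ \frac14\sum_\lambda W_\lambda(1-z_\lambda)
\ \le\ \frac14\,\mathbb E\sum_\lambda(W_\lambda-K_\lambda).\qquad ∎
$$

**Remark 1.** The factor $5/4$ is attained when $W_1=W_2=1$ and $K_j=Z_j$ are two independent fair bits. The reduction in Section V reproduces this example.

## IV. Recoloring Algorithms

We proceed in two steps. We first treat instances in which the competitors of each color are given and few of them meet in any bag. We then reduce the general problem to that case.

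### A. Grouped Instances

**Definition 1 (Grouping).** A *grouping* $\mathcal G$ is a family of disjoint nonempty sets of items, called groups, each consisting of items of one color. A set $X$ of grouped items is *admissible* if:

- $X$ meets at most one group of each color; and
- some convex coloring $S$, called a *witness*, has $v\in S_c$ for every $(v,c)\in X$.

The *grouped cost* of $X$ is the weight of the grouped items outside $X$. Its minimum over admissible sets is $\mathrm{OPT}_{\mathcal G}$.

The *augmented graph* $G^{\mathcal G}$ is obtained from $G$ by adding a vertex $\hat g$ for each group $g$ and a vertex for each grouped item. The vertex of an item $(v,c)\in g$ is adjacent to $v$ and to $\hat g$.

**Theorem 2 (Grouped approximation).** *Fix $k$. If $G^{\mathcal G}$ has treewidth at most $k$, then an admissible set of grouped cost at most $\frac54\mathrm{OPT}_{\mathcal G}$ can be found, with a witness, in deterministic polynomial time.*

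*Sketch of the Proof.* Allow every group its own region. The resulting solutions are recognized by the automaton of Lemma 1. We sample a run from the root downward, using a linear program that records the states along each path. Two groups are conditionally independent at their lowest common ancestor, where the program requires their conditional probabilities to sum to at most one. Lemma 2 and Theorem 1 then apply. The full proof is in Appendix A. ∎

### B. Reduction to Grouped Instances

Fix a rooted tree decomposition of $G$ of width at most $t$. For each vertex $v$, choose a node $b(v)$ whose bag contains $v$. Represent a convex coloring $S$ by the indicators

$$
x^S(v,c)=\mathbf 1\{v\in S_c\},\qquad y^S(b,c)=\mathbf 1\{B_b\cap S_c\ne\emptyset\}.
$$

These vectors have entries in $[0,1]$ and satisfy, for all $v$, $b$, and $c$,

$$
x(v,c)\le y(b(v),c),\qquad \sum_cy(b,c)\le t+1,\qquad \sum_b\big[y(b,c)-y(b^\uparrow,c)\big]_+\le1. \tag{4}
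$$

The last inequality holds because a subtree has only one top node. For a fractional vector, put $\operatorname{cost}(x)=\sum_iw(i)(1-x(i))$.

**Lemma 3 (Grouping from a fractional point).** *Let $0<\delta\le1/50$, and let $(x,y)$ be a rational vector with entries in $[0,1]$ that satisfies (4). One can compute in polynomial time a grouping $\mathcal G$ and an affine function $\Lambda$ such that:*

1. *$G^{\mathcal G}$ has treewidth at most $t+(t+1)/\delta$;*
2. *$\mathrm{OPT}_{\mathcal G}\le\Lambda(x^S,y^S)$ for every convex coloring $S$;*
3. *$w_0+\frac54\Lambda(x,y)\le(\frac54+50\delta)\operatorname{cost}(x)$, where $w_0$ is the weight of the ungrouped items.*

*Proof.* See Appendix B. ∎

**Theorem 3 (Main approximation bound).** *For every fixed $t\ge1$ and $\varepsilon>0$, a convex coloring of cost at most $(\frac54+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time on graphs of treewidth at most $t$.*

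*Proof.* We may assume that $\varepsilon\le1$ is rational. Set $\delta=\varepsilon/50$. For an integer $\beta$, let $P_\beta$ be the convex hull of the vectors $(x^S,y^S)$ with $\operatorname{cost}(S)\le\beta$. We describe a procedure that, given a rational point $(x,y)$, either separates it from $P_\beta$ or finds a coloring of cost at most $(\frac54+\varepsilon)\beta$.

First check the bounds $[0,1]$, the constraints (4), and $\operatorname{cost}(x)\le\beta$. A violation yields a separating linear inequality. For the last constraint in (4), this inequality sums the differences over the nodes at which they are currently positive.

If there is no violation, apply Lemma 3 and then Theorem 2. This gives an admissible set of grouped cost $\alpha\le\frac54\mathrm{OPT}_{\mathcal G}$, together with a witness. There are two cases.

- If $\alpha\le\frac54\Lambda(x,y)$, the witness costs at most $w_0+\alpha\le(\frac54+\varepsilon)\beta$, by part 3 of the lemma.
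- Otherwise, $(x,y)$ violates the inequality $\Lambda\ge\frac45\alpha$. By part 2, this inequality holds on $P_\beta$.

Given a separation oracle for a polytope with $0/1$ vertices, the ellipsoid method finds a point of the polytope or proves it empty, in oracle-polynomial time [23, Theorem 6.4.1]. Run it with the procedure above, and stop if a coloring is found. Until then, every answer is a valid oracle answer. If the method returns a point of $P_\beta$, apply the procedure to that point. It cannot be separated, so a coloring is found. For each $\beta$, we thus either find a coloring of cost at most $(\frac54+\varepsilon)\beta$ or prove that $\mathrm{OPT}>\beta$.

Finally, use binary search between $-1$ and the total weight. It ends at an integer $\beta$ for which we have such a coloring and know that $\mathrm{OPT}>\beta-1$. Costs are integers, so $\beta\le\mathrm{OPT}$. ∎

### C. A Compact Program for Trees

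The degree of the polynomial in Theorem 3 depends on $t$ and $\varepsilon$ and is large. On a rooted tree, a much smaller program already beats the factor $2$. It is a formulation of the kind studied in [8]:

$$
\min_{x\ge0}\ \operatorname{cost}(x)\quad\text{subject to}\quad \sum_cx(v,c)\le1\ \ \forall v,\qquad \sum_v\big[x(v,c)-x(v^\uparrow,c)\big]_+\le1\ \ \forall c. \tag{5}
$$

**Theorem 4 (Compact rounding).** *Every feasible point $x$ of (5) can be rounded to a random convex coloring of expected cost at most $\frac32\operatorname{cost}(x)$. The optimum of (5) is at most $\mathrm{OPT}$.*

*Proof.* See Appendix C. ∎

## V. Optimality of the Constant

**Theorem 5 (Matching hardness).** *For every $\varepsilon\in(0,\frac14)$ there is a $t$ such that convex recoloring is NP-hard to approximate within $\frac54-\varepsilon$ on connected graphs of treewidth at most $t$. This holds even if every vertex has exactly one color and unit weight.*

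*Sketch of the Proof.* Each vertex of a label-cover instance receives a gadget of constant size that forces it to choose a label. A label allows the gadget to connect half of the colors it shares with each neighbor. Across a satisfied edge, the two halves are complementary. Across an unsatisfied edge, they are independent, as in Remark 1. The full proof is in Appendix D. ∎

## VI. Conclusions

Unless $\mathrm P=\mathrm{NP}$, the infimum of the ratios achievable for convex recoloring at every fixed treewidth is exactly $5/4$. The upper bound comes from treating the surplus regions of a color as the classes of a Bayes decision problem. Our hardness result needs a treewidth that grows as $\varepsilon$ decreases, so it does not determine the best ratio for paths or trees. It also remains open whether $5/4+\varepsilon$ can be achieved with a running-time exponent independent of $t$ and $\varepsilon$.

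## Appendix A: Proof of Theorem 2

We may assume that $\mathcal G$ is nonempty.

*Consistent sets.* Let $Y$ consist of item vertices, group vertices, and edges of $G$. Call $Y$ *consistent* if it has the following two properties.

- If an item of $g$ belongs to $Y$, then $\hat g\in Y$.
- For any two items $(u,c),(v,c')\in Y$, the vertices $u$ and $v$ lie in the same component of $(V,Y\cap E)$ if and only if the items belong to the same group.

Label the vertices of $G^{\mathcal G}$ by their three types. Connectivity is expressible in MSO, and two items belong to the same group exactly when they have a common neighbor of group type. Consistency is therefore expressed by one fixed formula, to which we apply Lemma 1.

An admissible set extends to a consistent set with at most one group vertex of each color. To see this, add the vertices of the groups it meets and all edges inside the regions of a witness.

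Conversely, take a consistent set $Y$ and choose at most one group of each color. The items of $Y$ in the chosen groups form an admissible set. For a witness, give each color the component of $(V,Y\cap E)$ that contains its retained items, or the empty set if there are none. These components are distinct by consistency.

*The linear program.* Let $a$ be an internal node of the tree in Lemma 1. A *history* of $a$ assigns states to the root $o$ and to both children of every ancestor of $a$. We require that the root state be accepting, that the transition map be obeyed at every ancestor of $a$, and that leaves receive states in $\{0,1\}$. The set $\mathcal H(a)$ of histories has size $|Q|^{\mathcal O(\log N)}$, which is polynomial.

Introduce variables $\mu(a,h)\ge0$ for $h\in\mathcal H(a)$, subject to

$$
\sum_{h\in\mathcal H(o)}\mu(o,h)=1,\qquad
\sum_{\substack{h'\in\mathcal H(a')\\ h'\text{ extends }h}}\mu(a',h')=\mu(a,h) \tag{6}
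$$

for every internal child $a'$ of $a$ and every $h\in\mathcal H(a)$.

For a leaf $u$ below $a$, let $\mu(a,h;u)$ be the sum of $\mu(u^\uparrow,h')$ over the histories $h'$ that extend $h$ and give $u$ state $1$. Put $z_u=\sum_h\mu(o,h;u)$. We add the constraints

$$
\sum_{g\text{ of color }c}z_{\hat g}\le1,\qquad
\mu(a,h;\hat g)+\mu(a,h;\hat g')\le\mu(a,h). \tag{7}
$$

The first is imposed for every color. The second is imposed for every two distinct groups $g,g'$ of the same color and every $h\in\mathcal H(a)$, where $a$ is the lowest common ancestor of $\hat g$ and $\hat g'$.

Minimize $\sum_iw(i)(1-z_i)$, where the sum is over grouped items, and call the optimum $\zeta$. The accepting run of the consistent extension of an optimal admissible set gives a feasible $0/1$ solution. Hence $\zeta\le\mathrm{OPT}_{\mathcal G}$.

*Rounding.* Draw a history of $o$ from $\mu(o,\cdot)$. Given the history $h$ of $a$, extend it independently at each internal child $a'$, choosing $h'$ with probability $\mu(a',h')/\mu(a,h)$. By (6) and induction, node $a$ receives history $h$ with probability $\mu(a,h)$. The sampled states form an accepting run, so the set $Y$ of leaves in state $1$ is consistent. Moreover, $\Pr\{u\in Y\}=z_u$.

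For each group $g$, define

$$
W_g=w(g),\qquad Z_g=\mathbf 1\{\hat g\in Y\},\qquad K_g=w(g\cap Y).
$$

Consistency gives $K_g\le W_gZ_g$. Consider two groups of the same color, and condition on the history $h$ at their lowest common ancestor $a$. Their indicators are then independent, with means $\mu(a,h;\hat g)/\mu(a,h)$ and $\mu(a,h;\hat g')/\mu(a,h)$. Lemma 2 and (7) show that (3) holds for the groups of each color.

Keep a group of largest $K_g$ for each color that has a group. Sort the groups of color $c$ by decreasing $W_g$, and let $\Phi_c$ be the quantity in (2). By Theorem 1, the resulting admissible set has grouped cost at most $\sum_c\Phi_c$, and

$$
\mathbb E\sum_c\Phi_c\le\frac54\,\mathbb E\sum_g(W_g-K_g)=\frac54\,\zeta.
$$

*Derandomization.* The sum $\sum_c\Phi_c$ is a polynomial of degree at most two in the leaf states. Fix the histories one node at a time, parents before children, without increasing its conditional expectation.

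These expectations are computable in polynomial time. The conditional mean of a leaf $u$ is $\mu(a,h;u)/\mu(a,h)$, where $a$ is its lowest fixed ancestor. For two leaves whose lowest common ancestor is fixed, the conditional means multiply. For any other pair, we also average over the histories of that ancestor. The final run has $\sum_c\Phi_c\le\frac54\zeta$. ∎

## Appendix B: Proof of Lemma 3

Call a node $b$ of the decomposition *heavy for $c$* if $y(b,c)>\delta$. The connected components of the heavy nodes are the *zones* of $c$.

We group exactly the items $(v,c)$ with $x(v,c)>1/5$. For such an item, $b(v)$ is heavy for $c$, by (4). Two such items of color $c$ are placed in the same group when their nodes $b(v)$ lie in the same zone. Each group thus has its own zone.

Call a color *split* if it has at least two groups. For a split color $c$, let $W^c$ be the weight of its grouped items. Let $D_c$ consist of the parents, where they exist, of the top nodes of its groups' zones. Since zones are maximal, $y(b,c)\le\delta$ for $b\in D_c$. Define

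$$
\Lambda(x',y')=\sum_{i\text{ grouped}}w(i)\big(1-x'(i)\big)+\sum_{c\text{ split}}W^c\sum_{b\in D_c}y'(b,c). \tag{8}
$$

*Part 1.* Add $\hat g$ to every bag in the zone of $g$. By (4), a node is heavy for at most $(t+1)/\delta$ colors, so each bag grows by at most that many vertices. For an item $i=(v,c)\in g$, the bag at $b(v)$ now contains both $v$ and $\hat g$. Attach a new bag $\{v,\hat g,i\}$ to it. The result is a decomposition of $G^{\mathcal G}$ of the required width.

*Part 2.* Given $S$, take the grouped items $(v,c)$ with $v\in S_c$. Discard all items of each color for which this set meets two groups. What remains is admissible. Its grouped cost is at most the first term of $\Lambda(x^S,y^S)$, plus $W^c$ for each discarded color $c$.

It suffices to show that a discarded color has $y^S(b,c)=1$ for some $b\in D_c$. The bags meeting $S_c$ form a subtree $T$ that meets the zones of two groups. At least one of these zones, say $R$, does not contain the top node of $T$. The top nodes of $T$ and $R$ are both ancestors of a node in $T\cap R$. The top of $T$ cannot lie on the path from that node to the top of $R$, because this path is contained in $R$. Hence it lies strictly above the top of $R$. It follows that $T$ contains the parent of the top of $R$, which belongs to $D_c$.

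*Part 3.* Let $i=(v,c)$ be a grouped item, and let $R$ be its zone. Telescoping along the path from the top of $R$ to $b(v)$ gives

$$
\sum_{b\in R}\big[y(b,c)-y(b^\uparrow,c)\big]_+\ \ge\ x(i)-\delta\ >\ \tfrac15-\delta\ >\ \tfrac16. \tag{9}
$$

The zones of $c$ are disjoint. By (4), $c$ therefore has at most five groups, and $|D_c|\le5$ when $c$ is split.

If $c$ is split, apply (9) to $i$ and to an item of another group of $c$. Together with (4), this gives $(x(i)-\delta)+(\frac15-\delta)\le1$. Hence

$$
1-x(i)\ge\tfrac15-2\delta\ge\tfrac4{25}
$$

for every grouped item of a split color.

Let $C$ be the first term of $\Lambda(x,y)$. The second term is at most

$$
5\delta\sum_{c\text{ split}}W^c\le\tfrac{125}{4}\,\delta\,C.
$$

Thus $\frac54\Lambda(x,y)\le(\frac54+50\delta)C$. An ungrouped item has $x(i)\le1/5$, so $w(i)\le\frac54w(i)(1-x(i))$. Adding these bounds proves part 3. ∎

## Appendix C: Proof of Theorem 4

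The vector $x^S$ of a convex coloring is feasible, since each region has at most one top vertex. This proves the second statement.

Given a feasible $x$, extend each $x(v,\cdot)$ to a probability distribution by adding a blank color. Sample the colors from the root downward, using a maximal coupling on each edge. Then $v$ has color $c$ with probability $x(v,c)$, and both $v$ and $v^\uparrow$ have color $c$ with probability $\min\{x(v,c),x(v^\uparrow,c)\}$. Hence $v$ is the top of a component of color $c$ with probability $[x(v,c)-x(v^\uparrow,c)]_+$. By (5), the number $N_c$ of such components satisfies $\mathbb EN_c\le1$.

Let $W=\sum_vw(v,c)$, and keep the component that collects the most weight of color $c$. When $N_c\ge1$, the pruning loss is at most $W(1-1/N_c)\le W(N_c-1)/2$. Also,

$$
\mathbb E[N_c-1]_+=\mathbb EN_c-1+\Pr\{N_c=0\}\le\Pr\{N_c=0\}.
$$

The expected pruning loss is therefore at most $\frac12W\Pr\{N_c=0\}$. Before pruning, the expected cost of color $c$ is at least $W\Pr\{N_c=0\}$. These expected costs sum to $\operatorname{cost}(x)$, which proves the bound. ∎

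## Appendix D: Proof of Theorem 5

A label-cover instance is a bipartite graph $(U_1,U_2,\mathcal E)$ with maps $\pi_e:[L]\to[R]$. Labels $\ell\in[L]$ and $r\in[R]$ at the ends of $e$ satisfy $e$ if $\pi_e(\ell)=r$. We use the following consequence of the PCP theorem and parallel repetition [16], [24]. For every $\gamma>0$, there are constant alphabet sizes and a constant degree bound for which it is NP-hard to distinguish two cases:

- some labeling satisfies every edge;
- every labeling satisfies at most a fraction $\gamma$ of the edges.

Take $\gamma=\varepsilon$ and $q=\lceil1/\varepsilon\rceil$.

*Shared colors.* Create a color $(e,s)$ for every $e\in\mathcal E$ and $s\in\{0,1\}^R$. There are $N=|\mathcal E|2^R$ such colors. The endpoint of $e$ in $U_1$, with label $\ell$, *claims* $(e,s)$ if $s_{\pi_e(\ell)}=1$. The endpoint in $U_2$, with label $r$, claims it if $s_r=0$. On a satisfied edge, every color is claimed exactly once. On an unsatisfied edge, exactly a quarter of the colors are unclaimed.

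For each $u\in U_1\cup U_2$, form a Boolean formula $\psi_u$. It has a variable $\eta_\ell$ for each possible label of $u$, and a variable $\xi_c$ for each shared color $c$ of an edge at $u$. Its clauses are $\bigvee_\ell\eta_\ell$ and, whenever $u$ with label $\ell$ does not claim $c$, the clause $\neg\eta_\ell\vee\neg\xi_c$.

*The graph.* Put $M=2qN$. The gadget of $u$ is built as follows.

1. Each variable has two terminals, joined by two internally disjoint paths called *rails*, one for each of its literals. The interior of a rail consists of $q$ consecutive vertices, followed by one reserved vertex for each clause containing that literal.
2. Each clause has two nonadjacent terminals. Both are adjacent to all rail vertices reserved for that clause.
3. Each variable and each clause has a private color, with weight $M$ on each of its two terminals.
4. For each variable $\xi_c$, a leaf of color $c$ and weight $1$ is attached to each of the first $q$ interior vertices of its positive rail.

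Finally, add a hub adjacent to all terminals, with a private color of weight $M$. All other weights are zero. The graph is connected and has polynomial size. Deleting the hub leaves components whose size depends only on $\varepsilon$, so the treewidth is bounded in terms of $\varepsilon$. Each shared color has total weight $2q$.

*Completeness.* Suppose a labeling satisfies every edge. In $\psi_u$, make $\eta_\ell$ true only for the label of $u$, and make $\xi_c$ true exactly when $u$ claims $c$. This satisfies $\psi_u$.

Give each variable's color its terminals and the rail of its false literal. Give each clause's color its terminals and its reserved vertex on the rail of a true literal. Give each shared color its $q$ leaves and their neighbors in the gadget that claims it. The hub keeps its color. These regions are disjoint and connected, and the cost is $qN$.

*Soundness.* Suppose every labeling satisfies at most a fraction $\gamma$ of the edges, and consider a convex coloring of cost less than $M$. All terminals and the hub then keep their colors.

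The region of a variable contains a path between its terminals that avoids the hub and all other terminals. Such a path is a rail. Choose one such rail and declare its literal false. The region of a clause contains one of its reserved vertices. That vertex cannot lie on a chosen rail, so the clause contains a true literal. Thus $\psi_u$ is satisfied, and we give $u$ a label $\ell$ for which $\eta_\ell$ is true.

The region of a shared color avoids the hub, so it lies in one gadget and collects weight at most $q$. If the color $c$ is unclaimed, then $\xi_c$ is false in both of its gadgets. The neighbors of all its leaves then have other colors, so it collects weight at most $1$. At least $(1-\gamma)N/4$ colors are unclaimed. The cost is therefore at least

$$
qN+(q-1)\frac{(1-\gamma)N}{4}\ \ge\ \Big(\frac54-\frac\varepsilon2\Big)qN.
$$

A coloring of cost at least $M$ satisfies this bound as well.

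*Removing the weights.* Let the instance have $n_0$ vertices and $m_0$ colors, and put $J=\lceil10(n_0+m_0)/\varepsilon\rceil$. Attach $Jw(v,c)$ new leaves of color $c$ to each vertex $v$. Then give every old vertex a fresh color, and give all vertices unit weight. The size remains polynomial and the treewidth does not increase. The new optimum satisfies

$$
J\cdot\mathrm{OPT}-m_0\ \le\ \mathrm{OPT}'\ \le\ J\cdot\mathrm{OPT}+n_0.
$$

For the upper bound, extend each region of an optimal coloring to the adjacent new leaves of its color. For the lower bound, restrict the regions of the old colors to the old vertices. They remain connected or become empty, and a region that contains a new leaf without its neighbor consists of that leaf alone.

The optima in the two cases therefore differ by a factor of at least

$$
\frac{5/4-\varepsilon/2-\varepsilon/10}{1+\varepsilon/10}\ >\ \frac54-\varepsilon.\qquad ∎
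$$
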